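# Gaussian Posteriors Pay a Triple Logarithm for Anchor Matching in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor matching modifies the weight prior of a Bayesian neural network so that its outputs at $M$ inputs follow a Gaussian process. For ReLU networks, the sum of the KL divergences of a Gaussian posterior from the base and matched priors is known to diverge as the matching error $\varepsilon$ vanishes. We determine how fast. For a fixed ReLU network with a Gaussian base prior, at least two anchors, and a Gaussian target that can be matched by reweighting, the smallest possible sum has order $\log\log\log(1/\varepsilon)$. For one hidden layer of width at least $M$, with scalar or affinely independent anchors, the leading constant is exactly $(M-1)/2$. For affinely independent anchors and any depth, the least number of posterior variances that must vanish to attain this order is $M-1+N$, where $N$ counts the hidden units outside the last hidden layer. The constant is not always half a dimension: for a two-unit network it equals $5/4$. Finally, when the last hidden layer has width at least $M$, optimal bounded reweighting with range $K$ has a smallest Gaussian PAC-Bayes complexity of order $\log\log K$.

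## 1 Introduction

Gaussian processes (GPs) express prior knowledge about functions, whereas Bayesian neural networks need priors on weights. Anonymous (2027) connects the two by *anchor matching*. Write $T(w)\in\mathbb R^M$ for the network outputs at $M$ anchors. A base prior $p_0$ is replaced by a prior $\pi$ whose anchor distribution $T_\#\pi$ approximates the GP marginal $\gamma$.

That work also identifies an obstruction. A ReLU network maps an open set of weights into a $\gamma$-null set, and every nondegenerate Gaussian posterior $\rho$ charges this open set. Its Theorem 3 concludes that

$$\mathrm{KL}(\gamma\|T_\#\pi_n)\to0\quad\Longrightarrow\quad \mathrm{KL}(\rho_n\|p_0)+\mathrm{KL}(\rho_n\|\pi_n)\to\infty .$$

This motivates bounding the reweighting. The proof uses compactness, however, and gives no rate. We ask how far the conclusion can be strengthened.

It can be strengthened to a triple logarithm and no further. Let $\Lambda(\varepsilon)$ be the infimum of the sum at matching error at most $\varepsilon$. For one hidden layer of width at least $M$, with scalar or affinely independent anchors, we prove

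$$\Lambda(\varepsilon)=\Big(\frac{M-1}{2}+o(1)\Big)\log\log\log\frac1\varepsilon . \tag{1}$$

Each logarithm has its own source. Posterior mass on the degenerate set costs $\log(1/\varepsilon)$ per unit. A Gaussian removes enough of this mass by shrinking some variances to order $1/\log\log(1/\varepsilon)$. Shrinking a variance costs half the logarithm of the shrinkage factor.

Most of the work lies in the constant, which depends on the largest ellipsoids that avoid the degenerate set. Depth changes this geometry. The constant in (1) does not depend on width, but in a deeper network every unit outside the last hidden layer adds $1/2$ to our lower bound. For affinely independent anchors, we find the exact number of directions that must collapse at every depth. A two-unit example shows that this number need not determine the constant.

## 2 Methodology

We first define the optimal cost and the degenerate set (Section 2.1). We then reduce lower bounds to a question about affine subspaces (Section 2.2), and upper bounds to the construction of a posterior (Section 2.3). All proofs are in Appendix A.

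### 2.1 Setup

Let $f_w:\mathbb R^d\to\mathbb R$ be a fully connected ReLU network with hidden widths $W_1,\dots,W_L$, an affine output, biases in every layer, and parameters $w\in\mathbb R^p$. Put

$$N:=W_1+\dots+W_{L-1},$$

so that $N=0$ when $L=1$. Fix distinct anchors $a_1,\dots,a_M$, with $M\ge2$, and let $T(w)=(f_w(a_i))_{i\le M}$. The anchors are in *general position* if every subset of size at most $d+1$ is affinely independent.

Throughout, $p_0$, $\gamma$ and all posteriors are nondegenerate Gaussians. We write $\nu_0=T_\#p_0$ and **assume $\gamma\ll\nu_0$**. This is automatic when $W_L\ge M$ (Lemma A2).

A pair $(\rho,\pi)$ is *$\varepsilon$-feasible* if $\rho$ is Gaussian and $\pi$ is any weight prior with $\mathrm{KL}(\gamma\|T_\#\pi)\le\varepsilon$. Its *cost* is $\mathrm{KL}(\rho\|p_0)+\mathrm{KL}(\rho\|\pi)$. Let $\Lambda(\varepsilon)$ be the infimum of this cost, and set

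$$\kappa_-:=\liminf_{\varepsilon\to0}\frac{2\Lambda(\varepsilon)}{\log\log\log(1/\varepsilon)},\qquad \kappa_+:=\limsup_{\varepsilon\to0}\frac{2\Lambda(\varepsilon)}{\log\log\log(1/\varepsilon)}.$$

We use the scales

$$K=\log(1/\varepsilon),\qquad t=\sqrt{\log K},\qquad \tau=1/\log t .$$

Thus $\kappa_\pm$ are the lower and upper limits of $\Lambda/\log t$. The network, anchors, $p_0$ and $\gamma$ stay fixed. Constants $c,C>0$ may depend on them and may change between lines.

A *cell* is a nonempty set of parameters on which every hidden preactivation has a prescribed strict sign at every anchor. The finitely many cells are open and semialgebraic, and they cover $\mathbb R^p$ up to a null set. On a cell $S$, the map $T$ agrees with a polynomial map $T_S$. Call $S$ *regular* if the Jacobian of $T_S$ has rank $M$ somewhere in $\mathbb R^p$, and hence almost everywhere. Otherwise call it *singular*.

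Let $D$ be the closure of the union of the singular cells, and let $B$ be the image of that union under $T$. By Sard's theorem, $B$ is Lebesgue-null. On regular cells, $T$ pushes absolutely continuous measures to absolutely continuous measures. Two facts follow:

- Every Gaussian $\rho$ satisfies $\rho(D)=\rho(T\in B)$.
- Every open set with a null image under $T$ is contained in $D$.

In particular, $D$ contains the nonempty open set on which the last hidden layer is negative at every anchor.

### 2.2 From accurate matching to ellipsoids

For $\rho=\mathcal N(m,\Sigma)$, let $\sigma_1^2\le\dots\le\sigma_p^2$ be the eigenvalues of $\Sigma$. A family $(\rho_t)$, indexed by a sequence $t\to\infty$, is *admissible* if

$$\mathrm{KL}(\rho_t\|p_0)=O(\log t)\qquad\text{and}\qquad \rho_t(D)\le e^{-t^2/2}\ \text{ for large }t .$$

**Proposition 1** (Reduction to ellipsoids).

*(a) The posteriors of $\varepsilon$-feasible pairs with cost $O(\log t)$ are admissible.*

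*(b) For an admissible family and large $t$, the ellipsoid $E_t=\{m+\Sigma^{1/2}x:\|x\|\le t/2\}$ is disjoint from $D$.*

*(c) Suppose that, for every $m\in\mathbb R^p$ and every linear subspace $F$ of codimension $k$,*

$$\operatorname{dist}\big(m,(m+F)\cap D\big)\le C(1+\|m\|)^C. \tag{2}$$

*Then every admissible family satisfies $\sigma_{k+1}\le t^{-1+o(1)}$ and $\mathrm{KL}(\rho_t\|p_0)\ge(k+1)\log t-O(1)$. Consequently $\kappa_-\ge k+1$.*

*(d) Condition (2) holds if every affine subspace of codimension $k$ meets the interior of $D$.*

*For diagonal covariances, it suffices in (c) and (d) to consider translates of coordinate subspaces.*

### 2.3 From posteriors to matched priors

Avoiding $D$ is not enough for a sharp upper bound. The posterior anchor distribution must also stay spread out, since otherwise it pays a second time against $\gamma$.

**Proposition 2** (Completing a posterior to a feasible pair). *Let $\rho_t$ have bounded means, $t^{-C}\le\sigma_i\le C$, and $\rho_t(D)=O(e^{-t^2})$.*

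*(a) There are $\varepsilon$-feasible pairs $(\rho_t,\pi_t)$ with $\mathrm{KL}(\rho_t\|\pi_t)=O(\log t)$.*

*(b) Suppose also that $\rho_t$ is the law of $w_0+\tau A\xi+\eta_t$. Here $w_0$ lies in a cell, $A\in\mathbb R^{p\times M}$ is fixed, $\nabla T(w_0)A$ is invertible, $\xi\sim\mathcal N(0,I_M)$ is independent of $\eta_t$, and $\eta_t\to0$ in probability. Then the bound improves to $o(\log t)$.*

## 3 Theoretical Analysis

We establish the order of divergence (Section 3.1), study its constant for shallow and deep networks (Sections 3.2 and 3.3), and transfer the results to bounded reweighting (Section 3.4).

### 3.1 The order of divergence

**Theorem 1** (Triple-logarithmic cost). *In the setting of Section 2.1,*

$$1\le\kappa_-\le\kappa_+<\infty .$$

*Isotropic posteriors attain this order. The lower bound holds for any measurable map $T$ for which some $\gamma$-null set has positive $\nu_0$-probability.*

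The lower bound thus holds under exactly the hypotheses of Theorem 3 of Anonymous (2027). The upper bound rules out a faster rate for every ReLU network with $\gamma\ll\nu_0$, even for mean-field posteriors.

### 3.2 One hidden layer

**Theorem 2** (The shallow constant). *Let $L=1$ and $W_1\ge M$, and let the anchors be in general position. Then*

$$\frac{M-1}{3}\le\kappa_-\le\kappa_+\le M-1 .$$

*If $d=1$ or $M\le d+1$, then $\kappa_-=\kappa_+=M-1$.*

In the exact cases, the constant does not depend on the width, the base prior, or the GP kernel. Correlating many spare units cannot reduce it.

### 3.3 Depth and collapsed directions

**Theorem 3** (The cost of depth). *If the affine hull of the anchors has dimension $d_A$, then $\kappa_-\ge d_A+N$. If the anchors are in general position and $W_1\ge M$, then $\kappa_+\le M-1+N+(L-1)$. In particular, for affinely independent anchors and $W_1\ge M$,*

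$$M-1+N\ \le\ \kappa_-\ \le\ \kappa_+\ \le\ M-1+N+(L-1). \tag{3}$$

For hidden layers of common width $W$, the two ends of (3) differ by a factor of at most $1+1/W$. The left end has an exact interpretation.

**Theorem 4** (Number of collapsed directions). *Let the anchors be affinely independent. In every family of $\varepsilon$-feasible pairs with cost $O(\log\log\log(1/\varepsilon))$, at least $M-1+N$ eigenvalues of the posterior covariance tend to zero. There is such a family in which exactly $M-1+N$ tend to zero and all others equal one.*

A mean-field posterior can collapse only along coordinate axes. This can replace the number of anchors by the input dimension.

**Proposition 3** (Mean-field posteriors). *Let the anchors be affinely independent, with two of them in the same open orthant, and let $W_1\ge2$. With posteriors restricted to diagonal covariance,*

$$d+1+N\le\kappa_-\le\kappa_+\le d+1+N+(L-1).$$

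### 3.4 Optimal bounded matching

Let $r=d\gamma/d\nu_0$. When $\mathrm{KL}(\gamma\|\nu_0)<\infty$, Theorem 4 of Anonymous (2027) shows that the best reweighting with logarithmic range $K$ is

$$\pi_K^\star(dw)=s_K(T(w))\,p_0(dw),\qquad s_K=\operatorname{clip}(r,\alpha_K,e^K\alpha_K),$$

where $\alpha_K\in[e^{-K},1]$ is chosen so that $\mathbb E_{\nu_0}s_K=1$. It also shows that the posterior-to-prior KL increases by at most $K$. Define

$$\Lambda^\star(K):=\inf_{\rho\text{ Gaussian}}\mathrm{KL}(\rho\|\pi_K^\star).$$

**Corollary 1** (Optimized PAC-Bayes complexity). *If $W_L\ge M$, then $\Lambda^\star(K)=\Theta(\log\log K)$. Under their respective hypotheses, the bounds of Theorems 2 and 3 also hold for the lower and upper limits of $2\Lambda^\star(K)/\log\log K$. For each fixed Gaussian $\rho$, in contrast, $\mathrm{KL}(\rho\|\pi_K^\star)=\Theta(K)$.*

For these priors the PAC-Bayes term therefore diverges on its own, without adding $\mathrm{KL}(\rho\|p_0)$. Refitting the posterior reduces its growth from linear to doubly logarithmic. For a loss in $[0,1]$ and fixed $\beta$, the infimum of $\beta\,\mathbb E_\rho[r_{\rm train}]+\mathrm{KL}(\rho\|\pi_K^\star)$ is within $\beta$ of $\Lambda^\star(K)$, so it has the same asymptotics.

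## 4 Examples

We solve the one-unit example of Anonymous (2027, Section 3.2) and its extension by one layer.

**Proposition 4** (A fractional constant). *Let $d=1$ and $M=2$, and let every hidden layer have width one. Then $\gamma\ll\nu_0$, and*

$$\kappa_-=\kappa_+=\begin{cases}1,&L=1,\\[2pt] 5/2,&L=2.\end{cases}$$

For $L=2$, only two directions need to collapse, by Theorem 4. The direct construction collapses three: a first-layer preactivation, and the second-layer weight and bias. The optimal posterior instead correlates the preactivation with the weight. The product of their fluctuations is then nearly a square, so it cannot switch the second unit off. This saves half a dimension.

## 5 Related Work

**Function-space priors and Gaussian approximations.** Burt et al. (2020) exhibit infinite KL divergences in function-space variational inference. The closest work is Anonymous (2027), which supplies our problem, the qualitative divergence theorem, and the event-mass argument in Proposition 1(a). We know of no earlier rate for that theorem. Lu et al. (2016) and Katsevich & Rigollet (2023) analyze Gaussian approximation of smooth, concentrating targets. Here the cost comes instead from a growing penalty on an open set.

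**Dead layers and Jacobian rank.** Lu et al. (2019) and Rister & Rubin (2020) bound the probability of network death at initialization. The former also use positive parameters to reduce it. Grigsby et al. (2022) and Karhadkar et al. (2023) study the parameter Jacobian through activation patterns. Our lower bounds range over all Gaussian laws, including those that correlate layers. The grouping of anchors in our upper bound follows the memorization constructions of Baum (1988) and Bubeck et al. (2020).

**Affine spaces of high rank.** Meshulam (1989) and de Seguins Pazzis (2011) study the least codimension of an affine space of matrices whose ranks are bounded below. Appendix A.3 addresses an analogous question for ReLU networks.

## 6 Conclusion

The incompatibility between anchor matching and Gaussian posteriors in ReLU networks grows as a triple logarithm of the inverse matching error. We found its exact constant for one hidden layer of width at least $M$ with scalar or affinely independent anchors. For affinely independent anchors, we also found the exact number of collapsed directions at every depth.

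Two gaps remain: the additive $L-1$ in (3), and the factor three in Theorem 2 when $d\ge2$ and $M>d+1$. All results are asymptotic for a fixed network, and lower-order terms may dominate at practical accuracies.

## A Theoretical Details and Proofs

We use two published facts.

- **Semialgebraic growth.** Finite-valued suprema and infima over semialgebraic families are semialgebraic. A semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak et al., 1998, Section 2.2 and Proposition 2.6.1).
- **Polynomial images.** If a polynomial map $\mathbb R^p\to\mathbb R^M$ has Jacobian rank $M$ somewhere, the image of a nondegenerate Gaussian has a density in $L^{1+\delta}$ for some $\delta>0$ (Bogachev et al., 2016, Theorem 4.1).

### A.1 The reduction to ellipsoids

The formula for the KL divergence between Gaussians gives

$$\mathrm{KL}(\rho\|p_0)\ge c(\|m\|^2+\sigma_p^2)+\sum_i\log_+(1/\sigma_i)-C. \tag{4}$$

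Hence admissible families satisfy

$$\|m\|+\sigma_p\le C\sqrt{\log t},\qquad \sigma_1\ge t^{-C}. \tag{5}$$

*Proof of Proposition 1.* (a) Since $\gamma(B)=0$, data processing gives $\pi(T\in B)\le1-e^{-\varepsilon}\le\varepsilon$. A second application gives

$$\mathrm{KL}(\rho\|\pi)\ge K\rho(D)-\log2 .$$

As $K=e^{t^2}$, a cost of $O(\log t)$ forces $\rho(D)=O(e^{-t^2}\log t)$.

(b) For large $R$, let $g(R)$ be the infimum, over $x\in D$ with $\|x\|\le R$, of the supremum of the radii of balls contained in $D\cap\operatorname{Ball}(x,1/R)$. Cover the compact set of such $x$ by finitely many balls of radius $1/(2R)$ centered in $D$. Each contains an interior point of $D$, so $g(R)>0$. Since $g$ is semialgebraic, $g(R)\ge R^{-C}$ for large $R$.

Suppose $x\in E_t\cap D$. By (5), some fixed power $R$ of $t$ exceeds both $\|x\|$ and $1/\sigma_1$. Then $D$ contains a ball of radius $t^{-C}$ on which $\|\Sigma^{-1/2}(w-m)\|\le t/2+1$. For large $t$ this gives

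$$\rho_t(D)\ge t^{-C}e^{-(t/2+1)^2/2}>e^{-t^2/2},$$

a contradiction.

(c) Let $F$ be spanned by the eigenvectors numbered $k+1,\dots,p$. The ellipsoid $E_t$ contains the ball in $m+F$ with center $m$ and radius $t\sigma_{k+1}/2$. By (b) and (2),

$$\sigma_{k+1}\le C(1+\|m\|)^C/t .$$

By (5), this is at most $t^{-1+o(1)}$. Substituting into (4) gives the KL bound, because $c\|m\|^2$ absorbs every multiple of $\log(1+\|m\|)$ up to a constant. Part (a), applied to nearly optimal pairs, gives $\kappa_-\ge k+1$.

(d) Let $x\in(m+F)\cap\operatorname{int}D$. For $(m',F')$ near $(m,F)$, the point $m'+\operatorname{Proj}_{F'}(x-m)$ is still in $\operatorname{int}D$. The distance in (2) is therefore locally bounded. Since the Grassmannian is compact, its supremum over all $F$ and $\|m\|\le R$ is finite. This supremum is nondecreasing and semialgebraic in $R$, which proves (2).

For diagonal $\Sigma$, the subspace in (c) can be chosen to be a coordinate subspace, and (d) applies to that finite family. □

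### A.2 Constructing the prior

*Proof of Proposition 2.* Write $\gamma$ also for the target density. The measure $\nu_\rho=T_\#\rho_t$ consists of a density $q$ and a singular part of mass $\rho_t(D)$ on $B$. Set

$$\nu=e^{-\varepsilon}\gamma+(1-e^{-\varepsilon})\nu_\rho,\qquad \pi_t(dw)=\frac{d\nu}{d\nu_\rho}(T(w))\,\rho_t(dw).$$

This is well defined because $\gamma\ll\nu_0$ and $\nu_0$ is equivalent to $\nu_\rho$. We have $T_\#\pi_t=\nu$ and $\mathrm{KL}(\gamma\|\nu)\le\varepsilon$. Moreover,

$$\mathrm{KL}(\rho_t\|\pi_t)=\mathrm{KL}(\nu_\rho\|\nu)\le\rho_t(D)\log\frac1{1-e^{-\varepsilon}}+\varepsilon+I_t,\qquad I_t:=\int q\log_+\frac q\gamma . \tag{6}$$

The first two terms are $O(1)$. Since $\mathbb E_{\rho_t}\|T\|^2$ is bounded, $I_t\le\int q\log_+q+O(1)$.

(a) The density of $\rho_t$ is at most $t^C$ times that of a fixed wide Gaussian. Applying the polynomial-image theorem to each regular cell gives $\int q^{1+\delta}\le t^C$ for some $\delta>0$. For any $0\le\tilde q\le q$ of mass $a>0$, Jensen's inequality gives

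$$\int\tilde q\log_+\tilde q\le\frac1\delta\int\tilde q\log(1+\tilde q^{\,\delta})\le\frac a\delta\log\Big(1+\frac{t^C}a\Big)\le Ca\log t+C. \tag{7}$$

Taking $\tilde q=q$ shows that $I_t=O(\log t)$.

(b) By the inverse function theorem, there is $h>0$ with the following property. For every $\|\eta\|\le h$, the map $x\mapsto T(w_0+Ax+\eta)$ is injective on $\|x\|\le h$, with Jacobian determinant uniformly bounded away from zero.

Split $q=q_1+q_2$, where $q_1$ comes from the event $\{\|\tau\xi\|\le h,\ \|\eta_t\|\le h\}$. Conditioning on $\eta_t$ gives $q_1\le C\tau^{-M}$, while $q_2$ has mass $o(1)$. By convexity of $x\log x$ and (7),

$$\int q\log_+q\le\int q_1\log_+q_1+\int q_2\log_+q_2+\log2=o(\log t).$$

Thus $I_t=o(\log t)$. □

*Proof of Theorem 1.* For the lower bound, take any $B$ with $\gamma(B)=0<\nu_0(B)$. The proof of Proposition 1(a) applies with $T^{-1}(B)$ in place of $D$. This set has a bounded subset of positive Lebesgue measure. For pairs with cost $O(\log t)$, (5) therefore gives

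$$e^{-t^2/2}\ge\rho_t(T\in B)\ge t^{-C}\exp\Big(-\frac{(\|m\|+C)^2}{2\sigma_1^2}\Big).$$

Hence $\sigma_1\le2(\|m\|+C)/t$ for large $t$, and (4) gives $\mathrm{KL}(\rho_t\|p_0)\ge\log t-O(1)$.

For the upper bound, $\gamma\ll\nu_0$ implies that a regular cell exists. Choose $w_0$ in it and let $\rho_t=\mathcal N(w_0,c^2t^{-2}I)$. For small $c$, we have $\rho_t(D)=O(e^{-t^2})$. Also $\mathrm{KL}(\rho_t\|p_0)=p\log t+O(1)$. Proposition 2(a) completes the proof. □

### A.3 Affine subspaces that avoid dead layers

Suppose the parameters are divided into ordered blocks. For a linear subspace $F$, the *leading space* of a block is the set of values it takes on vectors of $F$ whose earlier blocks vanish. By rank–nullity, the codimensions of the leading spaces sum to $\operatorname{codim}F$.

Let $O_{ij}$ be the set of parameters for which some hidden layer has all its preactivations negative at both $a_i$ and $a_j$. This set is open, and $T_i=T_j$ on it. Thus $O_{ij}\subset\operatorname{int}D$.

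**Lemma A1** (One constraint per hidden unit). *Suppose $m+F$ misses $O_{ij}$. Let $F_1$ be the projection of $F$ onto the first-layer parameters. Let $P_1\subset\mathbb R^{W_1}$ consist of the vectors $u$ for which some element of $F_1$ shifts the first-layer preactivations by $u$ at both $a_i$ and $a_j$. Then*

$$\operatorname{codim}F\ge\operatorname{codim}F_1-\operatorname{codim}P_1+N+1 .$$

*Proof.* Order the blocks as follows: the first layer, then the weights and then the biases of each later layer in turn. For $2\le\ell\le L$, let $Q_\ell$ and $P_\ell$ be the leading spaces of the weights and biases of layer $\ell$.

For any $1\le\ell\le L$ and $u\in P_\ell$, there is $x\in F$ such that, at $m+sx$, the layer-$\ell$ preactivations at both anchors equal $su+O(1)$ as $s\to\infty$. In particular $-\mathbf 1\notin P_L$, so $\operatorname{codim}P_L\ge1$.

We claim that $\operatorname{codim}Q_{\ell+1}\ge\dim P_\ell$ for $\ell<L$. Fix $u\in P_\ell$ with its vector $x$, and write $u_+$ for the entrywise positive part.

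Suppose some $\Omega\in Q_{\ell+1}$ satisfies $\Omega u_+=-\mathbf 1$. Add to $x$ a large multiple of a vector of $F$ with leading block $\Omega$. The first $\ell$ layers of $x$ are unchanged, and its next weight block $\Omega'$ now satisfies $\Omega'u_+<0$ entrywise. At $m+sx$, the preactivations of layer $\ell+1$ at both anchors equal

$$s^2\,\Omega'u_++O(s).$$

So $m+sx\in O_{ij}$ for large $s$, a contradiction.

The map $\Omega\mapsto\Omega u_+$ on $Q_{\ell+1}$ is therefore not surjective. Hence $Q_{\ell+1}^\perp$ contains $v\,u_+^\top$ for some $v\ne0$. Since $u=u_+-(-u)_+$, the positive parts of elements of $P_\ell$ span a space containing $P_\ell$. Choose $\dim P_\ell$ linearly independent positive parts. The corresponding rank-one matrices are linearly independent, which proves the claim.

Thus $\operatorname{codim}P_\ell+\operatorname{codim}Q_{\ell+1}\ge W_\ell$ for each $\ell<L$. Summing over the blocks proves the lemma. □

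*Proof of the lower bounds in Theorems 3 and 4.* Select $M'=d_A+1$ affinely independent anchors, and suppose $m+F$ misses $\operatorname{int}D$. The first-layer parameters map linearly onto the $M'\times W_1$ matrices of preactivations at these anchors. Let $V$ be the orthogonal complement of the image of $F_1$, so that $\dim V\le\operatorname{codim}F_1$. Let $V_{ij}$ be its subspace of matrices supported on rows $i$ and $j$.

The constraints on those two rows are exactly the elements of $V_{ij}$. It follows that $V_{ij}\ne0$, since otherwise both rows could be made negative. It also follows that $\operatorname{codim}P_1\le\dim V_{ij}$ for this pair.

If some row supports no nonzero element of $V$ on its own, choose it as $i$. Otherwise choose $i$ arbitrarily. Take any $j\ne i$. In either case, for each $h\notin\{i,j\}$, some element of $V$ is supported on rows $\{i,h\}$ and is nonzero in row $h$. These $M'-2$ elements are independent modulo $V_{ij}$. Therefore

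$$\operatorname{codim}F_1-\operatorname{codim}P_1\ge M'-2 .$$

Lemma A1 gives $\operatorname{codim}F\ge d_A+N$. Proposition 1(c) and (d), with $k=d_A+N-1$, give both lower bounds. □

### A.4 Lower bounds for one hidden layer

*Proof of the lower bounds in Theorem 2.* The case $M\le d+1$ follows from Appendix A.3.

**Scalar inputs.** Choose a basis of the affine functions on $\mathbb R$ whose two elements are positive at every anchor. Express each unit's preactivation in this basis. We verify (2) for $k=M-2$.

Write $F=\ker H$, where $H$ has $k$ independent rows. Choose the $k$ columns $I$ that maximize $|\det H_I|$. By Cramer's rule, all entries of $H_I^{-1}H$ have absolute value at most one. Define $x$ by $x_I=H_I^{-1}Hm$, with all other coordinates zero. Then $x\in m+F$ and $\|x\|\le C\|m\|$. When $k=0$, take $x=0$.

Let $n_1$ and $n_2$ count the units whose preactivations have one and two nonzero coordinates in $x$. Then $n_1+2n_2\le k$. A unit of the first kind has the same strict sign at every anchor.

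An arbitrarily small perturbation makes the zero units inactive everywhere and moves $x$ into a cell. On this cell, the output bias and the units of the first kind contribute an affine function. Each unit of the second kind contributes a vector in a fixed space of dimension at most two. So $T$ takes values in a space of dimension at most

$$1+\min(n_1,1)+2n_2\le M-1 .$$

The cell is singular, so $x\in D$. Proposition 1(c) gives $\kappa_-\ge M-1$.

**General position.** Let $M>d+1$. Since $\kappa_-\ge d$ by Appendix A.3, we may assume $d<(M-1)/3$. Put $k=\lceil(M-1)/3\rceil-1$, so that $k\ge d$. We show that every $m+F$ of codimension $k$ meets $\operatorname{int}D$.

Take the incoming parameters of the hidden units as successive blocks, followed by the output layer. Let $X_j\subset\mathbb R^{d+1}$ be the orthogonal complement of the leading space of unit $j$. Then $\sum_j\dim X_j\le k$.

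For a group $g$ of units, put $X_g=\sum_{j\in g}X_j$. Starting from singletons, merge two groups whenever the sum of their spaces is proper. Suppose $G$ groups remain. If $G\ge2$, the dimensions of any two spaces sum to at least $d+1$, and averaging over pairs gives $G(d+1)\le2k$. If $G=1$, the same inequality follows from $k\ge d$.

Write $\tilde a_i=(a_i,1)$. For each proper $X_g$, choose $\theta_g\in X_g^\perp$ with $\theta_g^\top\tilde a_i\ne0$ whenever $\tilde a_i\notin X_g$. By general position, at most $\dim X_g$ anchors have $\tilde a_i\in X_g$.

Start from $m$ and process the units in order. To each unit in such a group, add a large multiple of $\theta_g$, using a vector of $F$ that leaves earlier units unchanged. At the resulting point and throughout a neighborhood of it, the unit has the sign of $\theta_g^\top\tilde a_i$ whenever $\tilde a_i\notin X_g$.

On this neighborhood, the whole group contributes to $T$ a vector in a fixed space of dimension at most $d+1+\dim X_g$. A group with $X_g=\mathbb R^{d+1}$ is a singleton, and contributes dimension at most $d+1$ for each activation pattern. Including the output bias, the image lies in finitely many spaces of dimension at most

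$$1+G(d+1)+k\le1+3k<M .$$

The neighborhood is thus contained in $D$. Proposition 1 gives $\kappa_-\ge k+1\ge(M-1)/3$. □

### A.5 Constructing the posterior

*Proof of the upper bounds in Theorems 2 and 3.* Write $M-1=J(d+1)+e$ with $0\le e\le d$. Order the anchors by a linear functional that separates them. Let $G_0$ contain the first $e+1$ anchors, and let $G_1,\dots,G_J$ be the subsequent groups of size $d+1$. Define $w_0$ as follows.

- First-layer unit $j\le J$ is positive on $G_j\cup\dots\cup G_J$ and negative at the other anchors.
- If $e\ge1$, unit $J+1$ has constant preactivation one.
- Each of these units has one duplicate. This uses $2\lceil(M-1)/(d+1)\rceil\le M$ units.
- In each later hidden layer, the first unit has all incoming weights and its bias equal to one.
- All other hidden units have zero weights and bias $-1$. All output parameters equal one.

The point $w_0$ lies in a cell. We *pin* the following linear functionals: all incoming parameters of first-layer units $1,\dots,J$; the preactivations of unit $J+1$ at $e$ anchors of $G_0$; and the incoming weights and bias of the first unit in each later hidden layer. They are independent, and their number is

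$$k^*=M-1+N+(L-1).$$

Consider a cell containing a point whose pinned functionals are sufficiently close to their values at $w_0$. There, units $1,\dots,J$ keep their patterns, and unit $J+1$ is active at its $e$ anchors. The first unit of each later layer is active at every anchor, because its inputs are nonnegative.

Evaluate the Jacobian of this cell's polynomial at weights that sum the first layer, pass the sum through the first units, and vanish elsewhere after the first layer. Its range contains $\mathbf 1$. For every first-layer unit, it also contains the unit's activation pattern multiplied by any affine function.

These vectors span $\mathbb R^M$, since each group is affinely independent. Unit $J$ supplies all coordinates in $G_J$. Unit $J-1$ then supplies $G_{J-1}$, and so on. Unit $J+1$ supplies $e$ coordinates of $G_0$, and $\mathbf 1$ supplies the last. The cell is therefore regular.

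Let $F$ be the common kernel of the pinned functionals. Let $\rho_t$ have mean $w_0$, standard deviation $c/t$ on $F^\perp$, and standard deviation $\tau$ on $F$. For small $c$,

$$\rho_t(D)=O(e^{-t^2}),\qquad \mathrm{KL}(\rho_t\|p_0)=k^*\log t+O(\log\log t).$$

The same spanning argument, applied to the duplicates and the output bias, shows that $\nabla T(w_0)$ maps $F$ onto $\mathbb R^M$. Proposition 2(b) applies, with $A$ an isometry onto a suitable $M$-dimensional subspace of $F$. Hence $\kappa_+\le k^*$. □

*Proof of attainment in Theorem 4.* Choose a mean at which the first unit of every hidden layer has zero weights and bias one. In the first layer, pin this unit's preactivations at $a_1,\dots,a_{M-1}$. In layer $\ell\ge2$, write $\omega_j$ and $b$ for its weights and bias, and pin

$$\omega_1+b,\quad\omega_2,\ \dots,\ \omega_{W_{\ell-1}} .$$

These are $M-1+N$ independent functionals. Use standard deviation $\sigma=t^{-2L-1}$ on their span and one on its orthogonal complement.

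With probability $1-O(e^{-t^2})$, all parameters are $O(t)$, all hidden activations are $O(t^L)$, and the pinned functionals deviate by $O(t\sigma)$. Given inputs $h_j$, the first unit of a later layer has preactivation

$$(\omega_1+b)+\omega_1(h_1-1)+\sum_{j\ge2}\omega_jh_j .$$

By induction, its value in layer $\ell$ at each of $a_1,\dots,a_{M-1}$ is $1+O(t^{L+\ell}\sigma)$, which is positive for large $t$.

In the polynomial of any such cell, set the weights along the path of first units to one, and all other weights after the first layer to zero. By affine independence, the Jacobian then reaches the first $M-1$ coordinate vectors. The output bias supplies $\mathbf 1$, so the cell is regular. Since $\mathrm{KL}(\rho_t\|p_0)=O(\log t)$, Proposition 2(a) completes the proof. □

*Proof of Proposition 3.* Let $a_i,a_j$ lie in the same open orthant. Suppose $F$ is a coordinate subspace and $m+F$ misses $O_{ij}$. Any first-layer unit with a free incoming parameter can be made negative at both anchors. Some unit therefore has all $d$ of its weights fixed.

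Also, $\operatorname{codim}P_1$ is at most the number of fixed first-layer biases. Thus $\operatorname{codim}F_1-\operatorname{codim}P_1\ge d$. Lemma A1 and Proposition 1 give the lower bound.

For the upper bound, repeat the first construction of this subsection with one first-layer unit of constant preactivation one and one duplicate. Pin all $d+1$ incoming parameters of the original. By affine independence, either unit alone gives Jacobian rank $M$. The covariance is diagonal, and $d+1+N+(L-1)$ coordinates are pinned. □

### A.6 Bounded reweighting

Let $q_0$ be the density of the absolutely continuous part of $\nu_0$. The next lemma adds a rescaling to the feature-rank argument in Theorem 1 of Anonymous (2027).

**Lemma A2** (A bounded density ratio). *If $W_L\ge M$, then $q_0(z)\ge ce^{-C\|z\|}$ almost everywhere. Hence $\gamma\ll\nu_0$, the ratio $r$ is bounded, and $\mathrm{KL}(\gamma\|\nu_0)<\infty$.*

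*Proof.* Since $p_0$ dominates a positive multiple of a narrow centered isotropic Gaussian, it suffices to treat that prior.

Take an affine function that is positive and injective on the anchors, and carry it to the last hidden layer. Thresholding it just below each of its $M$ values gives a feature matrix of rank $M$. On a small ball $U$ of hidden parameters, the $M$ singular values therefore lie in $[c,C]$.

Scale the last hidden layer of the points of $U$ by $\lambda\ge1$. The resulting set has probability at least $ce^{-C\lambda^2}$. Conditional on any of its points, $T$ is a centered Gaussian with covariance between $c\lambda^2I$ and $C\lambda^2I$. Therefore

$$q_0(z)\ge c\lambda^{-M}\exp\big(-C\lambda^2-C\|z\|^2/\lambda^2\big)$$

almost everywhere, simultaneously for all integer values of $\lambda^2$. Take $\lambda^2=\lceil1+\|z\|\rceil$. The remaining claims follow because $\gamma$ has Gaussian tails. □

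*Proof of Corollary 1.* Let $r\le C_r$. We may take $r=0$ on $B$ and $r=\gamma/q_0$ elsewhere.

If $e^K\alpha_K>C_r$, then $s_K\ge r$, with strict inequality on $B$. This contradicts normalization, because $\nu_0(B)>0$. Hence $s_K\le C_r$ everywhere and $s_K\le C_re^{-K}$ on $B$. It follows that

$$\mathrm{KL}(\rho\|\pi_K^\star)\ge\mathrm{KL}(\rho\|p_0)+K\rho(D)-\log C_r . \tag{8}$$

With $t=\sqrt{\log K}$, any family for which the left side is $O(\log t)$ is admissible. All our lower bounds on $\mathrm{KL}(\rho_t\|p_0)$ therefore apply.

Conversely, $s_K\ge e^{-K}$ and $s_K\ge\min(r,1)$. Using $\int q\log_+(q_0/q)\le1$, we obtain

$$\mathrm{KL}(\rho_t\|\pi_K^\star)\le\mathrm{KL}(\rho_t\|p_0)+K\rho_t(D)+I_t+1,$$

with $I_t$ as in (6). The estimates of Appendix A.2 transfer all the upper bounds. The claim for fixed $\rho$ follows from (8) and $s_K\ge e^{-K}$. □

### A.7 The fractional example

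*Proof of Proposition 4.* Use the first-layer preactivations $z_1,z_2$ at the two anchors as coordinates for that layer. With positive prior probability, the last hidden activations at the anchors differ. Conditional on such hidden parameters, $T$ is a nondegenerate Gaussian. Hence $\gamma\ll\nu_0$.

For $L=1$, the lower bound is Theorem 1. For the upper bound, center $(z_1,z_2)$ at $(1,2)$. Give $z_1$ standard deviation $c/t$, and give all other coordinates standard deviation $\tau$, independently. Cells with $z_1>0$ are regular, and Proposition 2(b) applies through the two output parameters.

Now let $L=2$. The second-layer preactivations are $y_i=\omega(z_i)_++b$.

**Upper bound.** Let $\xi_1,\xi_2,\xi_3$ be independent standard normals, take $c=1/10$, and set

$$\omega=1+\tau\xi_1,\qquad z_1=1+\zeta,\quad\zeta=c\Big(\frac{\xi_1}t+\frac{\xi_2}{t^{3/2}}\Big),\qquad b=-\tau\xi_1+\frac{c\,\xi_3}t .$$

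Give $z_2$ mean two and the output parameters mean one, each with independent noise of standard deviation $\tau$.

The event $\max_i|\xi_i|\le2t$ has probability $1-O(e^{-t^2})$. On it $|\zeta|\le4c$, and completing the square gives $\xi_1\zeta\ge-c\,\xi_2^2/(4t^2)\ge-c$. So, for large $t$, we have $z_1>0$ and

$$y_1=1+\zeta+\tau\xi_1\zeta+c\,\xi_3/t\ge1-7c>0 .$$

Cells with $z_1,y_1>0$ are regular, as one sees by differentiating in $z_1$ and the output bias.

The linear part of $\xi\mapsto(\omega,z_1,b)$ has determinant $c^2\tau t^{-5/2}$. Thus $\mathrm{KL}(\rho_t\|p_0)=\frac52\log t+O(\log\log t)$. Proposition 2(b), applied through the output parameters, gives $\kappa_+\le5/2$.

**Lower bound.** Take an admissible family. Let $E$ be the projection of $E_t$ onto $(z_1,z_2,\omega,b)$, and now let $m$ denote its center. Write $\lesssim$ for inequality up to a constant times a fixed power of $\log t$. By (5), $\|m\|\lesssim1$ and $\operatorname{diam}E\lesssim t$. Data processing gives

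$$\mathrm{KL}(\rho_t\|p_0)\ge4\log t-\log\operatorname{vol}E-C .$$

It therefore suffices to show that $\operatorname{vol}E\lesssim t^{3/2}$.

By Proposition 1(b), $E$ misses both $\{z_1,z_2<0\}$ and $\{y_1,y_2<0\}$. Separating $E$ from the first set gives $\alpha\in[0,1]$ with $z:=\alpha z_1+(1-\alpha)z_2\ge0$ on $E$. By central symmetry, $0\le z\le2z(m)\lesssim1$ on $E$. Put $\Delta=z_1-z_2$. The change to coordinates $(z,\Delta,\omega,b)$ preserves volume.

Lowering $b$ from $m$ by $C(1+\|m\|)^2$ enters the second set. The central chord of $E$ in direction $b$ thus has length $\lesssim1$, and so does every parallel chord.

Let $h\lesssim t$ be the half-width of $E$ in the coordinate $\Delta$. If $h\le2|\Delta(m)|$, the widths in $z$ and $\Delta$ and the chords in $b$ are all $\lesssim1$. Then $\operatorname{vol}E\lesssim t$, and we are done.

Otherwise, the section $E'=E\cap\{\Delta=0\}$ is a translate of the parallel central section, scaled by at least $\sqrt3/2$. Hence $\operatorname{vol}E\le Ch\operatorname{vol}_3E'$. The center $m'$ of $E'$ satisfies

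$$\|m'\|\le\|m\|+\frac{|\Delta(m)|}h\operatorname{diam}E\lesssim\frac th .$$

On $E'$ we have $z_1=z_2=z\ge0$, so $y:=\omega z+b\ge0$. Since $z(m')\lesssim1$, we also have $y(m')\lesssim t/h$. Whenever $m'\pm x\in E'$,

$$0\le y(m'+x)+y(m'-x)=2y(m')+2x_\omega x_z . \tag{9}$$

Project $E'-m'$ onto the coordinates $(x_\omega/t,\,x_z)$. The resulting ellipse has diameter $\lesssim1$. By (9), any point $(s,-s)$ in it satisfies $ts^2\le y(m')$, so one of its central chords has length $\lesssim h^{-1/2}$. Its area is therefore $\lesssim h^{-1/2}$.

Undoing the scaling and using the bound on chords in direction $b$ gives $\operatorname{vol}_3E'\lesssim t\,h^{-1/2}$. Finally,

$$\operatorname{vol}E\lesssim t\,h^{1/2}\lesssim t^{3/2},$$

which proves $\kappa_-\ge5/2$. □
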